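# Scale Regularization with Smooth Activations: Each Layer Adds a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale regularization confines all weights of a neural network to an $\ell_1$-ball and penalizes a single output factor. For ReLU activations, this only reparametrizes the usual networks. For smooth activations, it defines a different model, and we ask how rich this model is and whether depth enriches it. We show that the $\ell_1$-ball of tanh or Swish networks with $d$ inputs, $L$ hidden layers, and arbitrary widths has metric entropy of exact order $(\log(1/\epsilon))^{d+1}/(\log\cdots\log(1/\epsilon))^d$, with $L+1$ nested logarithms in the denominator. We deduce the exact minimax rate, which is nearly parametric and different for every depth. We also determine the estimator's worst-case error over Hölder balls. Tuning at the level of the effective noise gives only logarithmic rates, while exponentially small tuning parameters give the optimal rate.

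## 1 Introduction

Bounds on the weights are a common route to statistical guarantees for very wide networks. For ReLU activations, the size of the bound is a matter of normalization, because positive factors move freely between the layers. For smooth activations, the bound also restricts the shapes that the neurons can take.

This distinction matters for the *scale regularization* of Taheri, Xie, and Lederer (2021). They fit functions $\kappa g_\Omega$, where all weights $\Omega$ together lie in the unit $\ell_1$-ball, and they penalize $\lambda\kappa$. If $\lambda$ exceeds a quantity called the effective noise, the squared prediction error is bounded by an approximation error plus a term of order $\kappa/\sqrt n$, up to logarithms. Their guarantee explicitly includes tanh and Swish. But for these activations, no choice of $\kappa$ can sharpen a neuron. So what can such an estimator represent, and do more layers let it represent more?

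Existing results do not settle this question.

- Width-free complexity bounds (Golowich et al., 2018; Li and Ding, 2021; Shamir, 2026) do not exploit analyticity.
- The sharp entropy bounds of Siegel and Xu (2021) and the lower bound of Golestaneh et al. (2024) concern ReLU-type networks.
- Nakhleh and Nowak (2026) treat smooth activations $\phi$, but their classes contain all rescalings $\phi(st)/s$, which restores homogeneity.
- Approximation results for smooth activations (Mhaskar, 1996; De Ryck et al., 2021; Liu et al., 2026) mainly count neurons and do not give two-sided bounds under a fixed total weight.

The best width-free entropy bound that we know for the class at hand is the classical $(\log(1/\epsilon))^{d+1}$ for bounded analytic functions (Kolmogorov and Tikhomirov, 1959). Its order does not depend on the depth.

In this paper, we show that the classical bound is not sharp at any depth, and we find the exact order. Write $\log^{(k)}$ for the $k$-fold iterated logarithm. Networks with $L$ hidden layers and scale at most $\kappa$ turn out to be as rich as the polynomials of degree
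$$
\frac{\log\kappa}{\log^{(L+1)}\kappa}.
$$
As a consequence, the minimax squared prediction error for networks of bounded scale is of the order
$$
\frac1n\left(\frac{\log n}{\log^{(L+1)}n}\right)^{d}.
$$
Scale regularization attains this rate with a tuning parameter far below the effective noise.

Section 2 contains the entropy theorem and a general prediction guarantee. Section 3 applies them to Hölder functions. Section 4 states the two approximation results behind our theory, Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Scale regularization with smooth activations

We first determine the size of the model and then turn to estimation.

### 2.1 Complexity of the $\ell_1$-ball

Let $\phi$ be either $\tanh$ or the Swish function $w\mapsto w/(1+e^{-w})$, applied coordinatewise. We consider networks
$$
g_\Omega(x):=W^L\phi\bigl(\cdots W^1\phi(W^0(1,x))\bigr),\qquad x\in[-1,1]^d,
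$$
with parameter $\Omega=(W^L,\dots,W^0)$. The constant input coordinate supplies the shifts. We write $\|\cdot\|_1$ for the sum of the absolute values of all entries of a vector, matrix, or parameter.

Fix a radius $B>0$; Taheri et al. (2021) take $B=1$. Let $\mathcal G_L$ be the set of all $g_\Omega$ with $L\ge1$ hidden layers of arbitrary finite widths and $\|\Omega\|_1\le B$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $L$, $B$, and, where it occurs, the smoothness $s$. The relation $\asymp$ and the words "large" and "small" refer to such constants. The constant $C_*\ge1$ is the one fixed in Proposition 6.

The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to the uniform distribution on the cube, and $H(\epsilon,\mathcal G,\|\cdot\|)$ is the logarithm of the covering number. For large $T$, we define the *effective degree*
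$$
m(T):=\frac{T}{\log^{(L)}T}.
$$
This function is eventually increasing and satisfies $m(CT)\asymp m(T)$.

**Theorem 1 (Entropy).** *For small $\epsilon>0$,*
$$
H(\epsilon,\mathcal G_L,\|\cdot\|_\infty)\asymp H(\epsilon,\mathcal G_L,\|\cdot\|_2)\asymp\frac{(\log(1/\epsilon))^{d+1}}{(\log^{(L+1)}(1/\epsilon))^{d}}.
$$

For $L=1$, this is also the order for the unit ball of a Gaussian reproducing kernel Hilbert space (Kühn, 2011). Every further layer increases the order, while the radius $B$ affects only the constants.

The theorem also separates any two consecutive depths. Fix $b>0$. The $\epsilon$-entropy of $\epsilon^{-b}\mathcal G_L$ is $H(\epsilon^{b+1},\mathcal G_L,\|\cdot\|_2)$, which is of smaller order than $H(2\epsilon,\mathcal G_{L+1},\|\cdot\|_2)$. Hence, for all sufficiently small $\epsilon$, some network in $\mathcal G_{L+1}$ has distance at least $\epsilon$ from $\epsilon^{-b}\mathcal G_L$. Unlimited width and polynomial scale together cannot replace one layer.

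### 2.2 Estimation

We observe
$$
y_i=g_*(x_i)+u_i,\qquad i\in\{1,\dots,n\},
$$
with fixed $x_i\in[-1,1]^d$ and independent standard normal $u_i$. We identify functions with their vectors of values and set
$$
\langle f,g\rangle_n:=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|_n^2:=\langle f,f\rangle_n,\qquad \operatorname{err}(g):=\|g-g_*\|_n.
$$
Given the widths and $\lambda>0$, the scale-regularized estimator is $\hat g:=\hat\kappa g_{\widehat\Omega}$ for any measurable choice of
$$
(\hat\kappa,\widehat\Omega)\in\operatorname*{arg\,min}_{\kappa\ge0,\ \|\Omega\|_1\le B}\bigl\{\|y-\kappa g_\Omega\|_n^2+\lambda\kappa\bigr\}.\tag{1}
$$

**Theorem 2 (Prediction guarantee).** *Let $n$ be large and $\|g_*\|_n\le n$. For all inputs, all widths, and every $\lambda\in(0,1]$,*
$$
\mathbb E\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \|\Omega\|_1\le B}\bigl\{3\operatorname{err}^2(\kappa g_\Omega)+2\lambda\kappa\bigr\}+C\,\frac{m(\log(n/\lambda))^d}{n}.
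$$

The tuning parameter does not have to dominate the effective noise. Decreasing it costs only a power of $\log(1/\lambda)$.

For lower bounds, we use the *regular grid*, that is, $n=N^d$ and inputs $\{(2j-1)/N-1:1\le j\le N\}^d$.

**Corollary 3 (Minimax rate).** *Let $n$ be large, $\kappa_*\in[1,\sqrt n]$, and $\lambda=n^{-2}$. Then, uniformly over $g_*=\kappa g_\Omega$ with $\kappa\le\kappa_*$, $\|\Omega\|_1\le B$, and the widths used in (1),*
$$
\mathbb E\operatorname{err}^2(\hat g)\le\frac Cn\left(\frac{\log n}{\log^{(L+1)}n}\right)^d.
$$
*If the inputs form the regular grid and all widths are at least $(\log n)^{C_*}$, then the worst-case expected squared error of every estimator over these targets is at least a constant times this bound.*

## 3 An example: Hölder functions

We now consider targets that are not networks. Let $\mathcal H^s$ be the unit ball of the Hölder space of order $s>0$ on the cube, and set $m_\lambda:=m(\log(1/\lambda))$.

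**Theorem 4 (Exact order of the error).** *Let the inputs form the regular grid, with $n$ large. Assume that $0<\lambda\le n^{-1/4}$, that $m_\lambda^d\le cn$ for a small constant $c$, and that all widths are at least $(\log(1/\lambda))^{C_*}$. Then,*
$$
\sup_{g_*\in\mathcal H^s}\mathbb E\operatorname{err}^2(\hat g)\asymp m_\lambda^{-2s}+\frac{m_\lambda^d}{n}.
$$

This is the bias–variance formula of polynomial regression with degree $m_\lambda$.

For polynomially many parameters, the tuning of Taheri et al. (2021) is $\lambda=n^{-1/2+o(1)}$. It yields a worst-case squared error of exact order
$$
\left(\frac{\log^{(L+1)}n}{\log n}\right)^{2s}.
$$
The same estimator can also attain the minimax rate $n^{-2s/(2s+d)}$, without logarithmic factors. Within the range of the theorem, it does so if and only if
$$
\log(1/\lambda)\asymp n^{1/(2s+d)}\log^{(L)}n.
$$

## 4 Further technical results

All of the above follows from two matching approximation results. The first one places the networks near a few low-dimensional linear spaces.

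**Proposition 5 (Networks are close to few linear spaces).** *For large $T$, there is a collection $\mathcal V_T$ of at most $e^{\sqrt T}$ linear spaces of bounded functions on the cube, each of dimension at most $Cm(T)^d$, such that every $g\in\mathcal G_L$ is within $e^{-T}$ of an element of one of them in $\|\cdot\|_\infty$.*

The difficulty is that the networks have complex singularities at a bounded distance from the cube. For $L\ge2$, there can be infinitely many in a bounded region. We suppress them by multiplying with products of hyperbolic cosines of the pre-activations, and we show that few such multipliers suffice for all networks. Multipliers that are small near the singularities are a classical tool in rational approximation; see Pommerenke (1973).

The second result shows that the dimension in Proposition 5 is of the right order. Degrees are always total degrees.

**Proposition 6 (Networks reproduce polynomials).** *There is a constant $C_*\ge1$ such that the following holds for large $T$ and all widths at least $T^{C_*}$. For every polynomial $P$ of degree at most $m(T)$, there is a function $g_P=\kappa g_\Omega$ with $\|\Omega\|_1\le B$,*
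$$
\kappa\le e^{C_*T}\|P\|,\qquad\text{and}\qquad\|g_P-P\|_\infty\le e^{-T}\|P\|.
$$
*Here, $\|\cdot\|$ can be $\|\cdot\|_\infty$, $\|\cdot\|_2$, or the norm $\|\cdot\|_n$ of a regular grid with $N\ge m(T)+1$.*

Each layer but the last hidden one computes rough versions of $t$ and $t^q$ for a suitable $q$. This divides by $q$ the degree that the remaining layers have to produce. The rough versions are far less accurate than $e^{-T}$, but a division argument lets the remaining layers correct them.

## 5 Additional materials and proofs

### 5.1 Additional materials

We use four classical facts; see Vershynin (2018, Section 4.2), Tsybakov (2009, Chapter 2), and Lorentz (1966).

- *Volume bounds.* In a $k$-dimensional normed space, the largest $\epsilon$-separated subset of a ball of radius $\delta$ has between $(\delta/\epsilon)^k$ and $(1+2\delta/\epsilon)^k$ elements.
- *Varshamov–Gilbert bound.* For $k\ge8$, there are at least $2^{k/8}$ elements of $\{0,1\}^k$ with pairwise Hamming distances at least $k/8$.
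- *Fano's inequality.* If $M\ge8$ targets satisfy $4\delta^2\le\|g-g'\|_n^2\le(\log M)/(2n)$ pairwise, then every estimator has expected squared error at least $\delta^2/4$ at one of them.
- *Jackson's theorem.* Every element of $\mathcal H^s$ is uniformly within $Ck^{-s}$ of a polynomial of degree at most $k$, for $k\ge1$.

We also use three properties of the activations.

- **(A1)** $\phi(w)=S(w)/\cosh(\gamma w)$, where $\gamma\in(0,1]$ and $S$ is entire with $|S(w)|\le e^{|w|}$.
- **(A2)** $\phi'$ is bounded on the strip $|\operatorname{Im}w|\le1$.
- **(A3)** The Taylor coefficients $\phi_k$ of $\phi$ at zero satisfy $|\phi_k|\le1$ and $\max\{|\phi_k|,|\phi_{k+1}|\}\ge4^{-k-1}$ for all $k\ge0$.

For (A1), take $S=\sinh$ and $\gamma=1$, or $S(w)=(w/2)e^{w/2}$ and $\gamma=1/2$. For (A2) and (A3), note that Swish equals $(w/2)(1+\tanh(w/2))$, that
$$
|\cosh w|^2=\sinh^2(\operatorname{Re}w)+\cos^2(\operatorname{Im}w),\tag{2}
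$$
and that for odd $k$, the $k$th Taylor coefficient of $\tanh$ has modulus
$$
2(2/\pi)^{k+1}\sum_{j\ge0}(2j+1)^{-k-1}\in[2^{-k},1].
$$
Since $|\phi(w)|\le|w|$ on $\mathbb R$, all elements of $\mathcal G_L$ are bounded by $B^{L+1}$.

For a real power series $F$, let $|F|_1$ be the sum of the absolute values of its coefficients. The series with $|F|_1<\infty$ form a Banach algebra $\mathcal W$, and $\|F\|_\infty\le|F|_1$. For polynomials, there is a converse.

**Lemma 7 (Coefficients of polynomials).** *If $P$ has degree at most $k$, then $|P|_1\le C^{k+1}\|P\|$ for $\|\cdot\|_\infty$, for $\|\cdot\|_2$, and for the norm $\|\cdot\|_n$ of every regular grid with $N\ge k+1$.*

*Proof.* Set $b:=\lfloor N/(k+1)\rfloor$. The grid contains $b^d$ disjoint product grids with $k+1$ nodes per axis and spacing $2b/N\ge1/(k+1)$. The $i$th univariate Lagrange polynomial for such nodes has coefficient sum at most
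$$
\frac{2^k(k+1)^k}{i!\,(k-i)!}\le C^{k+1}.
$$
By tensor interpolation, $|P|_1$ is at most $C^{k+1}$ times the maximum of $|P|$ on any one subgrid. We square, sum over the subgrids, and use $n/b^d\le(2k+2)^d$ to obtain the claim for $\|\cdot\|_n$. Letting $N\to\infty$ gives the other cases. ∎

The next lemma is a quantitative version of the finite-difference construction of Mhaskar (1996).

**Lemma 8 (Monomials from one layer).** *For every integer $q\ge2$, there are at most $q^C$ vectors $w_\nu\in\mathbb R^{d+1}$ with $\sum_\nu\|w_\nu\|_1\le1/q$ and the following property. For every multi-index $\alpha$ with $|\alpha|\le q$, there are numbers $a_\nu$ with*
$$
\sum_\nu|a_\nu|\le q^{Cq}\qquad\text{and}\qquad\Bigl|x^\alpha-\sum_\nu a_\nu\phi\bigl(w_\nu\cdot(1,x)\bigr)\Bigr|_1\le q^{-q}.
$$

*Proof.* Set $M:=2q+2$ and $w_\nu:=h\nu$ for $\nu\in\{0,\dots,M\}^{d+1}$, where $0<h(d+1)M\le1/2$. By (A3), we can choose $\beta=(\beta_0,\alpha)$ with $\beta_0\in\{0,1\}$ and $|\phi_{|\beta|}|\ge4^{-q-1}$.

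Let $\ell_\nu$ be the coefficient of the monomial with exponent $\beta$ in the tensor Lagrange polynomial of the node $\nu$. The $i$th Lagrange polynomial for the nodes $0,\dots,M$ has coefficient sum at most $(M+1)\binom Mi$. Hence, $\sum_\nu|\ell_\nu|\le4^{M(d+1)}$.

Let $\Phi$ be the Taylor polynomial of $\phi$ of degree $M$. Interpolation in $\nu$ is exact for $\Phi(h\nu\cdot(1,x))$, so that
$$
\sum_\nu\ell_\nu\Phi\bigl(h\nu\cdot(1,x)\bigr)=\theta x^\alpha,\qquad\theta:=\phi_{|\beta|}\frac{|\beta|!}{\beta!}h^{|\beta|},\qquad|\theta|\ge(h/4)^{q+1}.
$$
Set $a_\nu:=\ell_\nu/\theta$. Since $|\phi_k|\le1$, replacing $\Phi$ by $\phi$ causes an error in $|\cdot|_1$ of at most
$$
(4/h)^{q+1}\,4^{M(d+1)}\cdot2\bigl(h(d+1)M\bigr)^{M+1}\le q^{Cq}h^q,
$$
with $C$ independent of $h$. All claims follow for $h:=q^{-A}$ with a large constant $A$. ∎

The last lemma is a perturbative form of Weierstrass division.

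**Lemma 9 (Division).** *Let $q\ge3$, and let $\psi,\chi\in\mathcal W$ be series in one variable $t$ with $|\psi-t|_1\le q^{-q}$ and $|\chi-t^q|_1\le q^{-q}$. For all integers $k\ge0$ and $r\ge1$, there is a bivariate polynomial $Q_k$ of degree at most $q+r$ with $|Q_k|_1\le2^r$ and*
$$
\bigl|t^k-Q_k(\psi(t),\chi(t))\bigr|\le q^{-qr/2}\qquad\text{for }|t|\le1/q.
$$

*Proof.* Equip $\mathbb R^q\times\mathcal W$ with the norm $\|a\|_1+|G|_1$. The map $(a,G)\mapsto\sum_{j=0}^{q-1}a_jt^j+t^qG$ is an isometry onto $\mathcal W$. For $j<q$, we have $|\psi^j-t^j|_1\le(1+q^{-q})^q-1\le1/2$. Hence, the map
$$
(a,G)\mapsto\sum_{j=0}^{q-1}a_j\psi^j+\chi G
$$
differs from this isometry by at most $1/2$ in operator norm. It is therefore invertible, and its inverse has norm at most $2$.

We apply the inverse to $t^k$, then to the resulting $G$, and so on. After $r$ steps,
$$
t^k=\sum_{i=0}^{r-1}\sum_{j=0}^{q-1}a_{ij}\psi^j\chi^i+\chi^rG_r,\qquad\sum_{i,j}|a_{ij}|+|G_r|_1\le2^r.
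$$
For $|t|\le1/q$, we have $|\chi(t)|\le2q^{-q}$. The last term is thus at most $(4q^{-q})^r\le q^{-qr/2}$. ∎

### 5.2 Proofs

We prove the results in the order of their statements. The proofs of Propositions 5 and 6 use only Section 5.1.

#### 5.2.1 Proof of Theorem 1

*Upper bound.* Apply Proposition 5 with $T:=\log(2/\epsilon)$. In each space, we cover the $\|\cdot\|_\infty$-ball of radius $B^{L+1}+1$ at accuracy $\epsilon/2$. The volume bound gives
$$
H(\epsilon,\mathcal G_L,\|\cdot\|_\infty)\le\sqrt T+CTm(T)^d.
$$

*Lower bound.* Set $T:=\log(1/\epsilon)/(C_*+1)$ and $\delta:=e^{-C_*T}$, so that $\epsilon=\delta e^{-T}$. The polynomials of degree at most $m(T)$ form a space of dimension $k\asymp m(T)^d$. Its $\|\cdot\|_2$-ball of radius $\delta$ contains at least $(e^T/8)^k$ elements that are $8\epsilon$-separated.

The corresponding functions $g_P$ of Proposition 6 are $6\epsilon$-separated. They have $\kappa\le1$, so absorbing $\kappa$ into the output layer places them in $\mathcal G_L$. Therefore, $H(\epsilon,\mathcal G_L,\|\cdot\|_2)\ge cTm(T)^d$.

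Both bounds are of the stated order, and $\|\cdot\|_2\le\|\cdot\|_\infty$. ∎

#### 5.2.2 Proof of Theorem 2

The idea is that a crude bound on $\hat\kappa$ already confines $\hat g$ to a neighborhood of few linear spaces.

Set $T:=\log(n/\lambda)$ and $\mathcal E:=\{\|u\|_n\le n\}$. Comparing with $\kappa=0$ in (1) gives
$$
\|y-\hat g\|_n^2+\lambda\hat\kappa\le\|y\|_n^2.
$$
Outside $\mathcal E$, this yields $\operatorname{err}(\hat g)\le\|y\|_n+\|u\|_n\le3\|u\|_n$. The complement of $\mathcal E$ thus contributes at most $9\,\mathbb E\|u\|_n^4/n^2\le27/n^2$ to the expected squared error.

On $\mathcal E$, it yields $\hat\kappa\le4n^2/\lambda$. By Proposition 5,
$$
\hat g\text{ is within }\lambda n^{-3}\text{ of a space in }\mathcal V_{6T}.\tag{3}
$$

Fix a feasible $g=\kappa g_\Omega$. Let $Z$ be the maximum, over $V\in\mathcal V_{6T}$, of the $\|\cdot\|_n$-norm of the orthogonal projection of $u$ onto $V+\operatorname{span}(g)$. Jensen's inequality and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$ give
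$$
n\,\mathbb EZ^2\le4\sqrt{6T}+Cm(6T)^d\le Cm(T)^d.\tag{4}
$$
On $\mathcal E$, we have $Z\le\|u\|_n\le n$, so that (3) implies
$$
\langle u,\hat g-g\rangle_n\le Z\|\hat g-g\|_n+2n^{-2}.\tag{5}
$$
Using 1. the optimality of $\hat g$ and 2. Display (5) with the triangle inequality, we find
$$
\begin{aligned}
\operatorname{err}^2(\hat g)&\le\operatorname{err}^2(g)+\lambda\kappa+2\langle u,\hat g-g\rangle_n\\
&\le\operatorname{err}^2(g)+\lambda\kappa+2Z\bigl(\operatorname{err}(\hat g)+\operatorname{err}(g)\bigr)+4n^{-2}.
\end{aligned}
$$
Since $2Zv\le v^2/2+2Z^2$, it follows that
$$
\operatorname{err}^2(\hat g)\le3\operatorname{err}^2(g)+2\lambda\kappa+8Z^2+8n^{-2}
$$
on $\mathcal E$. We take expectations, use (4), and take the infimum over $g$. ∎

#### 5.2.3 Proof of Corollary 3

The upper bound is Theorem 2 with $\kappa g_\Omega=g_*$.

For the lower bound, set $T:=(\log n)/(4C_*)$. Let $k\asymp m(\log n)^d$ be the dimension of the polynomials of degree at most $m(T)$. By Lemma 7, $\|\cdot\|_n$ is a norm on this space. Set $\delta^2:=k/(30n)$, and choose $2^k$ polynomials with $\|P\|_n\le\delta$ that are $\delta/2$-separated.

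For large $n$, the functions $g_P$ of Proposition 6 satisfy $\kappa\le n^{1/4}\delta\le1$ and $\|g_P-P\|_n\le\delta/8$. They are thus admissible targets with pairwise distances between $\delta/4$ and $3\delta$. Since $9\delta^2\le\log(2^k)/(2n)$, Fano's inequality gives the lower bound $ck/n$. ∎

#### 5.2.4 Proof of Theorem 4

Set $\Lambda:=\log(1/\lambda)$, $T:=\log(n/\lambda)\le5\Lambda$, and $T_1:=\Lambda/(2C_*)$. Then, $m(T)\asymp m(T_1)\asymp m_\lambda$. Moreover, $\sqrt\lambda$ and $e^{-T_1}$ decrease faster than every power of $1/m_\lambda$.

*Claim 1: upper bound.* Jackson's theorem gives a polynomial $P$ of degree at most $m(T_1)$ with $\|P-g_*\|_\infty\le Cm_\lambda^{-s}$. Proposition 6 with $T_1$ gives a function $g_P$ with $\lambda\kappa\le C\sqrt\lambda$ and $\operatorname{err}(g_P)\le Cm_\lambda^{-s}$. The claim follows from Theorem 2.

*Claim 2: the error is at least $cm_\lambda^{-2s}$.* Set $J:=\lceil Am_\lambda\rceil$ for a large constant $A$ chosen below. We have $J\le N/2$ if the constant in the assumption $m_\lambda^d\le cn$ is small enough.

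Split the cube into $J^d$ congruent subcubes. In each, place a rescaled copy $b_j$ of a fixed smooth bump that takes values in $[0,1]$, is supported in the interior, and equals one on the concentric cube of half the side length. That smaller cube contains at least $(N/(4J))^d$ inputs.

For a small constant $c_1$, the functions $c_1J^{-s}\sum_j\omega_jb_j$ with $\omega_j\in\{0,1\}$ belong to $\mathcal H^s$. By the Varshamov–Gilbert bound, at least $2^{J^d/8}$ of them are $8\delta$-separated in $\|\cdot\|_n$, where $\delta:=c_2J^{-s}$. The constants $c_1,c_2$ do not depend on $A$.

Consider those of the separated functions that are within $2\delta$ of a given $V\in\mathcal V_{6T}$. Their projections onto $V$ are $4\delta$-separated and have norm at most $c_1J^{-s}$, so there are at most $C^{\dim V}$ of them. Summing over $V$ gives at most $\exp(Cm_\lambda^d)$ functions, with $C$ independent of $A$.

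For large $A$, one of the separated functions therefore has distance more than $2\delta$ from all $V$. For this target, (3) gives $\operatorname{err}(\hat g)\ge\delta$ on $\mathcal E$, and $\mathbb P(\mathcal E)\ge1-n^{-2}$.

*Claim 3: the error is at least $cm_\lambda^d/n$.* By Claim 2, we can assume that $m_\lambda^d/n\ge m_\lambda^{-2s}$. Then, $\sqrt\lambda$ and $e^{-T_1}$ decrease faster than every power of $1/n$.

Take $g_*=0$, and let $P$ be the least-squares fit to $u$ among the polynomials of degree at most $m(T_1)$. By Lemma 7, $n\|P\|_n^2$ is chi-squared with $k\asymp m_\lambda^d$ degrees of freedom. On $\mathcal E$, Proposition 6 shows that the objective in (1) at $g_P$ is at most $\|u\|_n^2-\|P\|_n^2+n^{-2}$. The optimality of $\hat g$ and (5) with $g=0$ then give
$$
\|P\|_n^2-n^{-2}\le2\langle u,\hat g\rangle_n\le2Z\|\hat g\|_n+4n^{-2}.
$$
By the inequalities of Chebyshev and Markov and by (4), the events $\mathcal E$, $\{\|P\|_n^2\ge k/(2n)\}$, and $\{Z^2\le Ck/n\}$ hold jointly with probability at least $1/2$. On their intersection, $\|\hat g\|_n^2\ge ck/n$. ∎

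#### 5.2.5 Proof of Proposition 5

We extend each network to complex inputs, multiply it by a function that is tiny near its singularities, and expand the product in a Taylor series.

We can assume that $B\ge1$. Distances in $\mathbb C^d$ refer to the maximum norm, and $\Delta(z,\rho)$ is the open polydisc of radius $\rho$ around $z$.

Set $a:=2L+3$ and $K:=T^{1/(13d)}$. Define $K_0,\dots,K_L$, thresholds $\tau_1,\dots,\tau_L$, and a radius $R$ by
$$
K_{L-1}=K,\qquad K_l=e^{(a+3)K_{l-1}},\qquad\tau_l=e^{-aK_{l-1}},\qquad K_0=B(R+1).
$$
For large $T$, we have $R\ge3$ and $K_0<\dots<K_L\le e^{T/2}$. Solving the recursion downward gives
$$
\log R\asymp\log^{(L)}T.\tag{6}
$$

*Step 1: sets on which a network is controlled.* Fix $\Omega$ with $\|\Omega\|_1\le B$, and write $g:=g_\Omega$. For complex $z$, define the pre-activations
$$
f^1(z):=W^0(1,z),\qquad f^{l+1}(z):=W^l\phi(f^l(z)).
$$
Each is holomorphic on the open set where no pole of $\phi$ is met in its computation, and $f^{L+1}=g$. For $l\in\{1,\dots,L\}$, set
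$$
A_l:=\prod_k\cosh(\gamma f_k^l).
$$
Then, $|A_l|\le e^{\|f^l\|_1}$. By (A1),
$$
|\phi(f_k^l)|=\frac{|S(f^l_k)|\prod_{j\ne k}|\cosh(\gamma f^l_j)|}{|A_l|}\le\frac{e^{\|f^l\|_1}}{|A_l|}.\tag{7}
$$
A single function thus controls a whole layer, whatever its width.

Define
$$
U_0:=\{z:\max_j|z_j|\le R\},\qquad U_l:=\{z\in U_{l-1}:|A_l(z)|\ge\tau_l\}.
$$
We show by induction that these sets are well defined and that, for $z\in U_l$,
$$
f^j\text{ is holomorphic and }\|f^j\|_1\le K_{j-1}\text{ on }\Delta(z,1/K_l)\quad\text{for all }j\le l+1.\tag{8}
$$
For $l=0$, this follows from $K_0=B(R+1)$. Let now $l\ge1$ and $z\in U_l$. By induction, $|A_l|\le e^{K_{l-1}}$ on $\Delta(z,1/K_{l-1})$. The Schwarz lemma along complex lines gives
$$
|A_l-A_l(z)|\le2e^{K_{l-1}}K_{l-1}/K_l\le\tau_l/2\qquad\text{on }\Delta(z,1/K_l).
$$
Thus, $|A_l|\ge\tau_l/2$ there. In particular, no pole is met, and (7) gives $\|f^{l+1}\|_1\le2Be^{(a+1)K_{l-1}}\le K_l$. This proves (8).

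Next, choose a small constant $\delta\in(0,1]$ with $1/\delta$ an integer. Let $z$ be within $2\delta$ of a point $x$ of the real cube. By (A2) and induction over the layers, $\|f^l(z)-f^l(x)\|_1\le1$ for all $l$. Since $f^l(x)$ is real, (2) gives
$$
|A_l(z)|\ge\prod_k\cos\bigl(\gamma\operatorname{Im}f_k^l(z)\bigr)\ge\cos1>\tau_l.
$$
Here, we used that $\cos v\cos v'\ge\cos(v+v')$ for $v,v'\in[0,1]$. Therefore,
$$
U_L\text{ contains all points within }2\delta\text{ of the real cube.}\tag{9}
$$

*Step 2: grouping the networks.* Fix a $1/(8K)$-net of $U_0$ with at most $CK^{4d}$ points. Call a net point $\zeta$ *active* for $\Omega$ if it is within $1/(8K)$ of a point of $U_{L-1}$. In that case, (8) shows that each $A_l$ is holomorphic on $\Delta(\zeta,1/(2K))$ and satisfies $|A_l|\le e^{K_{l-1}}\le e^K$ there.

Consider all holomorphic functions on $\Delta(\zeta,1/(2K))$ that are bounded by $e^K$. In the variable $4K(z-\zeta)$, their Taylor coefficients of order $\alpha$ are at most $e^K2^{-|\alpha|}$ in modulus. We truncate at degree $CK$ and round the coefficients to accuracy $e^{-CK}$. This partitions the functions into at most $\exp(CK^{d+1})$ cells, each of diameter at most $\tau_L=e^{-aK}$ in the supremum norm on $\Delta(\zeta,1/(4K))$.

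Put two parameters, possibly of different widths, into the same group if they have the same active points and, at each active point and for each $l$, their functions $A_l$ lie in the same cell. The number of groups is at most
$$
\exp(CK^{5d+1})\le e^{\sqrt T}.
$$
Choose one representative of each group, denote its functions by $\tilde A_l$, and set
$$
D:=\prod_{l=1}^L\tilde A_l^{\,r_l},\qquad r_l:=\lceil T/K_{l-1}\rceil.
$$
Note that $T\le r_lK_{l-1}\le2T$ and that $D\ge1$ on the real cube.

*Step 3: bounds for the product.* Let $D$ belong to the group of $\Omega$, and set
$$
F:=Dg,\qquad O:=\bigcup_{z\in U_L}\Delta(z,1/K_L).
$$
Every point of $O$ lies in $\Delta(\zeta,1/(4K))$ for an active $\zeta$, which is also active for the representative. Hence, on $O$, the functions $\tilde A_l$ are holomorphic and satisfy
$$
|\tilde A_l|\le e^{K_{l-1}},\qquad|\tilde A_l-A_l|\le\tau_L\le\tau_l.
$$
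By (8), $g$ is holomorphic on $O$ with $|g|\le K_L\le e^T$. So $F$ is holomorphic on $O$, and
$$
|F|\le e^{(2L+1)T}\qquad\text{on }O.\tag{10}
$$

At a point of $(O\cap U_0)\setminus U_L$, we have $|A_l|<\tau_l$ for some $l$. For this $l$, it follows that $|\tilde A_l|^{r_l}\le(2\tau_l)^{r_l}\le e^{-(a-1)T}$. Bounding the other factors as before gives
$$
|F|\le e^{(2L-a)T}=e^{-3T}\qquad\text{on }(O\cap U_0)\setminus U_L.\tag{11}
$$

*Step 4: Taylor expansion.* Partition the real cube into $\delta^{-d}$ subcubes of side length $2\delta$. Fix a center $x_0$ and a real vector $\omega$ with $\max_j|\omega_j|=1$. For $t\in\mathbb C$, set
$$
z(t):=x_0+t\delta\omega,\qquad E:=\{t:z(t)\in U_L\}.
$$
By (9), $\{|t|\le2\}\subset E\subset\{|t|\le(R+1)/\delta\}$. Write $F(z(t))=\sum_kF_kt^k$ for $|t|\le1$.

Tile $\mathbb C$ by closed squares of side length $1/(2K_L)$, one of them centered at zero, and keep those that meet $E$. The map $z$ sends the kept squares into $O$. We sum Cauchy's formula over these squares. Common edges cancel, so that
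$$
F_k=\frac1{2\pi i}\int_\Gamma F(z(t))\,t^{-k-1}\,dt,
$$
where $\Gamma$ consists of the edges between a kept and a discarded square. This contour is disjoint from $E$, and its length is at most $CR^2K_L\le e^T$.

At each $t\in\Gamma$, there are two cases. If $z(t)\notin U_0$, then $|t|\ge R-1$ and (10) applies. Otherwise, $|t|\ge2$ and (11) applies. Therefore,
$$
|F_k|\le e^{(2L+2)T}(R-1)^{-k}+e^{-2T}2^{-k}.
$$
For $M:=\lceil(2L+4)T/\log(R-1)\rceil$, we obtain $\sum_{k>M}|F_k|\le2e^{-2T}\le e^{-T}$.

This holds for every $\omega$. The Taylor polynomial $P$ of $F$ at $x_0$ of degree $M$ thus satisfies $|F-P|\le e^{-T}$ on the entire subcube. Since $D\ge1$, also $|g-P/D|\le e^{-T}$ there.

For each group, take the space of all $P/D$, where $P$ is a polynomial of degree at most $M$ on each subcube. By (6), its dimension is at most $Cm(T)^d$. These spaces form $\mathcal V_T$. ∎

#### 5.2.6 Proof of Proposition 6

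We prove the following claim by induction on $L$, simultaneously for all $d$. Its constants may also depend on $\eta$.

*Claim.* For every $\eta>0$ and large $T$, there are matrices $W^0,\dots,W^{L-1}$ with widths at most $T^C$ and total $\ell_1$-norm at most $\eta$ with the following property. For every $\alpha$ with $|\alpha|\le T/\log^{(L)}T$, there is an output row $W^L$ with
$$
\|W^L\|_1\le e^{CT}\qquad\text{and}\qquad\|g_\Omega-x^\alpha\|_\infty\le e^{-T}.
$$

For $L=1$, this is Lemma 8 with $q:=\lceil2T/\log T\rceil$. Let now $L\ge2$, and set
$$
q:=\lceil\log^{(L-1)}T\rceil,\qquad r:=\Bigl\lceil\frac{8T}{q\log q}\Bigr\rceil.
$$
For large $T$, we have
$$
3\le q\le r,\qquad8T\le rq\log q\le9T,\qquad q^{|\alpha|}\le e^{2T}.\tag{12}
$$

*Step 1: the first layer.* Lemma 8 in one variable provides combinations $\psi$ and $\chi$ of neurons that satisfy the assumptions of Lemma 9. Their outer coefficients have absolute sums at most $b:=q^{Cq}$.

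We apply these neurons to each $t_j:=x_j/q$, and we add the constant neuron $\phi(\eta/4)>0$. This defines $W^0$, with $\|W^0\|_1\le d/q+\eta/4\le\eta/2$. Set
$$
x':=\frac1{2b}\bigl(\psi(t_1),\chi(t_1),\dots,\psi(t_d),\chi(t_d)\bigr)\in[-1,1]^{2d}.
$$
Then, $(1,x')=X\phi(W^0(1,x))$ for a matrix $X$ whose rows have $\ell_1$-norms at most $\rho:=\max\{1,1/\phi(\eta/4)\}$.

*Step 2: reducing the degree.* With the polynomials of Lemma 9, define
$$
Q_\alpha(x'):=q^{|\alpha|}\prod_{j=1}^dQ_{\alpha_j}\bigl(2bx'_{2j-1},2bx'_{2j}\bigr).
$$
By Lemma 9 and (12), the $j$th factor is within $e^{-4T}$ of $t_j^{\alpha_j}$. Hence,
$$
|Q_\alpha(x')-x^\alpha|\le d\,2^{d-1}e^{-2T}\le e^{-T}/2.
$$
As a polynomial in $2d$ variables, $Q_\alpha$ has degree at most $2dr$. Again by (12),
$$
|Q_\alpha|_1\le e^{2T}\,2^{dr}(2b)^{2dr}\le e^{C_1T}
$$
for a constant $C_1$.

*Step 3: the remaining layers.* Apply the induction hypothesis with $L-1$ hidden layers, dimension $2d$, norm bound $\eta/(2\rho)$, and $T':=(C_1+2)T$. It covers all monomials of $Q_\alpha$, because $2dr\le T'/\log^{(L-1)}T'$ for large $T$.

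The hidden weights do not depend on the monomial, so we can combine the output rows linearly. This gives a network in $x'$ that is within $e^{C_1T-T'}=e^{-2T}$ of $Q_\alpha$ and has an output row of norm at most $e^{CT}$.

We attach this network to the layer of Step 1 by multiplying its first matrix from the right by $X$. The $\ell_1$-norm of that matrix increases by a factor of at most $\rho$. The resulting network has $L$ hidden layers, its hidden weights are independent of $\alpha$ and have total norm at most $\eta$, and its error is at most $e^{-T}$. This proves the claim.

*Conclusion.* Apply the claim with $\eta:=B/2$ and with $2T$ in place of $T$, and combine the output rows according to the coefficients of $P$. The error is at most $e^{-2T}|P|_1$, and the output row has norm at most $e^{CT}|P|_1$.

For $P\ne0$, factoring $\kappa:=2e^{CT}|P|_1/B$ out of this row gives $\|\Omega\|_1\le B$; for $P=0$, take $\kappa=0$. Since $m(T)=o(T)$, Lemma 7 gives $|P|_1\le e^T\|P\|$ for large $T$. Larger widths are reached by adding zero weights. ∎

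## 6 Discussion

With tanh or Swish activations, scale regularization behaves like polynomial regression, and the degree is determined by the logarithm of the tuning parameter. The effective noise is then a very conservative guide to tuning: Theorem 4 shows that it leads to logarithmic rates where polynomial rates are attainable.

Depth and width play different roles. At accuracy $\epsilon$, widths beyond a power of $\log(1/\epsilon)$ do not change the order of the entropy, and neither does a larger fixed radius. Each additional layer does.

Our results hold for fixed $d$, $L$, and $B$, and we have not tracked the constants. They therefore do not conflict with the expectation of Taheri et al. (2021) that the rate $1/\sqrt n$ cannot be improved in general, which includes growing input dimensions. The hierarchy of iterated logarithms is asymptotic and should not be read as a prediction for practical sample sizes.

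We have also restricted ourselves to Gaussian noise, in-sample errors, and global minimizers. The optimal tuning in Section 3 allows exponentially large scales, which can require high numerical precision. Activations with finite smoothness, such as ELU, lie outside our complex-analytic argument and remain open.
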